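\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\wbar}{\overline{w}}
\newcommand{\ulow}{\underline{u}}
\newcommand{\pihigh}{\overline{\pi}_c}

\begin{document}

\title{Strategy-proof Market Segmentation with\\ Switching Costs and General Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kuang, Li, Liu and Yu (2026) characterize the welfare effects of price discrimination when consumers with finitely many valuations choose their market segments at no cost. We extend their theorem to every switching cost and to every valuation distribution with a finite mean and a unique monopoly price. A deviator has a single valuation, and a continuum of segments is allowed. The outcomes with profit above the monopoly level form an explicit union of trapezoids. The characterization covers all outcomes if the producer breaks ties toward the lowest price, or if switching is free. With free switching, the finite-valuation result holds unchanged, which answers an open question of those authors, and $n\geq2$ segments suffice to come within $v^*/(2(n-1))$ of the buyer optimum, where $v^*$ is the monopoly price. This protection is fragile: if revenue has a smooth nondegenerate peak, a small cost $c$ raises profit by at most order $c$ but can lower consumer surplus by order $\sqrt c$.
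\end{abstract}

\section{Introduction}

A shopper who dislikes the price attached to her profile can delete her account, change her apparent location, or otherwise move to another market segment. \citet{kuang2026} show that this mobility is a strong defense against price discrimination. If consumers pick their segments before a monopolist sets prices, the monopolist earns exactly the uniform monopoly profit. Consumer surplus can lie anywhere between its uniform monopoly level and its buyer-optimal level, and nowhere else. Their theorem assumes that switching is free and that there are finitely many valuations. For positive costs they show that the outcome set grows with the cost, and they solve one example. They leave continuous distributions as an open question. \emph{How much of the protection remains when switching is costly and valuations are arbitrary?}

We study this question in their game. Valuations follow any distribution with a finite mean and a unique monopoly price $v^*$, and a consumer pays $c\geq0$ to change segments. A deviator has one valuation and a vanishingly small positive mass, and the producer reprices the segment she enters. Since there may be a continuum of valuations, we allow a continuum of segments.

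Our main result identifies the strategy-proof welfare outcomes. For each candidate highest price $b$, a one-dimensional recursion gives a floor $\ulow(b)$ on consumer surplus and a ceiling $\pihigh(b)$ on profit. An outcome with more than the monopoly profit is attainable exactly when it does not exceed the gains from trade and respects the floor and the ceiling for some $b$. At the monopoly profit, every consumer surplus between the uniform monopoly level and the buyer optimum is attainable. There are no other outcomes if the producer breaks ties toward the lowest price, or if $c=0$. With $K$ valuations, $K$ segments suffice and our statements hold under the original definitions of \citet{kuang2026}, so their theorem is a special case.

Setting $c=0$ answers their open question: the welfare characterization does not depend on valuations being discrete. For $n\geq2$ segments, we attain every consumer surplus from the uniform monopoly level up to $v^*/(2(n-1))$ below the buyer optimum, and the constant $1/2$ is asymptotically sharp. The meaning of a deviation matters here. Suppose that small groups with different valuations may deviate for gains that are not bounded away from zero. Then, for atomless distributions with demand differentiable at $v^*$, every surviving finite segmentation charges the uniform price.

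Positive costs affect the two sides of the market very differently. If revenue has a smooth nondegenerate peak, the largest gain to the producer is of order $c$, while the largest loss to consumers is of order $\sqrt c$. With valuations uniform on the unit interval and $c=0.01$, profit rises by less than 2 percent, but consumer surplus can fall by more than 27 percent.

Necessity rests on the observation that every segment must have an optimal price within $c$ of the highest price charged anywhere. Sufficiency takes more work. Serving low valuations requires discounts far larger than $c$, and a discount survives only if entry by a tempted outsider would remove it. Mixing two strategy-proof segmentations need not preserve this property. We first build markets whose prices lie in a window of width $c$. We then distribute the remaining consumers among them so that the low valuations present in a dearer market are optimal prices in all cheaper ones. Finally, we withdraw the discounts continuously, starting from the dearest market, while profit stays fixed.

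The paper relates to two lines of research. The first studies the limits of price discrimination. \citet{bbm2015} show that unrestricted segmentations fill the surplus triangle, for finitely many valuations and for a continuum. Our packing lemma is a closed-form version of their greedy decomposition into extremal markets, adapted to arbitrary distributions and to markets that already hold some consumers. \citet{munagala2024} take finitely many valuations and require an optimal price in a given interval to be charged in every segment. They show that the outcomes form a smaller triangle. Our two lemmas on price windows (Lemmas~\ref{lem:bound} and~\ref{lem:base}) are counterparts, for general distributions, of their description of that triangle's left edge, and the second follows the idea of their seller-optimal algorithm. In our problem the window is endogenous, charged prices can lie far below it, and consumers' incentives link the segments together.

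The second line lets consumers shape the segmentation. The closest paper is \citet{kuang2026}. We take from it the game, the use of the producer's indifference to deter entry, and the idea of reaching intermediate outcomes by pooling the dearest markets. The saturation property in the cooperative theory of \citet{haghpanah2022} is an earlier condition under which entry raises a segment's price, and they show that the greedy segmentation satisfies it. \citet{ali2023} and \citet{hidir2021} study segmentations that arise from consumers' messages to the seller.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states and proves the characterization. Section~\ref{sec:disc} treats small costs, tie-breaking, group deviations, and a bounded number of segments. The Appendix contains the remaining proofs.

\section{Model}\label{sec:model}

A producer with zero marginal cost faces a unit mass of consumers with unit demand. Valuations have distribution $F$ on $(0,\infty)$, with finite mean $\wbar$. For a finite measure $\mu$ on $(0,\infty)$, write $|\mu|$ for its mass, and let
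\[
Q_\mu(x)=\mu([x,\infty)),\qquad R_\mu(x)=xQ_\mu(x)
\]
be demand and revenue. We drop the subscript when $\mu=F$. A \emph{market} is a nonzero finite measure with a finite first moment. Consumers with the same valuation may be divided among markets.

\paragraph{Timeline.} Consumers first sort into segments. The producer then sees the distribution of valuations in each segment and posts one price there. A consumer buys if her valuation is at least the price in her segment.

\paragraph{Producer's Strategies.} Let $\Phi(\mu)=\arg\max_x R_\mu(x)$ be the set of optimal prices in market $\mu$. Revenue is upper semicontinuous and vanishes at $0$ and at $\infty$, so $\Phi(\mu)$ is nonempty and compact. We use three elementary facts.
\begin{itemize}
\item[(F1)] If $p\in\Phi(\mu)$, then $\mu([p,p+\delta))>0$ for all $\delta>0$. Otherwise $p+\delta$ would earn more.
\item[(F2)] If $R_{\mu_k}\to R_\mu$ uniformly, every open set containing $\Phi(\mu)$ eventually contains $\Phi(\mu_k)$. Indeed, outside that set $R_\mu$ is bounded away from its maximum.
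\item[(F3)] If markets with a common optimal price are merged, the optimal prices of the merged market are those that are optimal in almost all of its parts.
\end{itemize}
Like \citet{kuang2026}, we assume throughout that $\Phi(F)$ is a single price $v^*$. Uniform monopoly pricing yields profit $\pi^*=R(v^*)$ and consumer surplus $u^*=\int_{v^*}^\infty Q$.

A \emph{segmentation} is a measurable family of markets and prices $(\mu_s,p_s)_{s\in I}$, indexed by a finite measure space $(I,\lambda)$, with $\int\mu_s\,d\lambda=F$ and $p_s\in\Phi_s:=\Phi(\mu_s)$. It is \emph{finite} if $I$ is a finite set with counting measure. It uses \emph{minimum pricing} if $p_s=\min\Phi_s$ for all $s$.

\paragraph{Payoffs.} The \emph{outcome} of a segmentation is the pair of producer and consumer surplus,
\[
\pi=\int R_{\mu_s}(p_s)\,d\lambda(s),\qquad u=\iint (v-p_s)^+\,d\mu_s(v)\,d\lambda(s).
\]
We always have $\pi\geq\pi^*$, because the producer could charge $v^*$ everywhere, and $\pi+u\leq\wbar$.

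\paragraph{Solution Concept.} Fix a switching cost $c\geq0$, and let $\delta_v$ be the unit mass at $v$.

\begin{definition}\label{def:sp}
A consumer with valuation $v$ in segment $s$ has a \textbf{profitable unilateral deviation} to segment $t\neq s$ if, for arbitrarily small $\varepsilon>0$, the optimal price $p'$ that the producer selects in $\mu_t+\varepsilon\delta_v$ satisfies $(v-p')^+-c>(v-p_s)^+$. A segmentation is \textbf{strategy-proof} if, for all $s\neq t$, $\mu_s$-almost no consumer has such a deviation to $t$.
\end{definition}

Empty segments can be ignored, since a lone entrant is charged her valuation. \citet{kuang2026} also interpret a deviator as having one valuation, although their formal definition admits small groups with mixed valuations. Section~\ref{sec:groups} compares the two definitions.

For $v\geq\min\Phi_t$, let $P_t(v)=\max(\Phi_t\cap(0,v])$.

\begin{lemma}\label{lem:entry}
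However ties are broken after a deviation, a segmentation is strategy-proof if and only if, for all $s\neq t$,
\begin{equation}\label{eq:entry}
P_t(v)\geq\min\{v,p_s\}-c\qquad\text{for $\mu_s$-almost every }v\geq\min\Phi_t .
\end{equation}
\end{lemma}

\begin{proof}
The move is profitable exactly when $p'<\min\{v,p_s\}-c$. Entry adds $\varepsilon x$ to the revenue at each price $x\leq v$, and nothing at higher prices. If $v<\min\Phi_t$, then $p'>v$ for small $\varepsilon$ by (F2). Otherwise, after entry, $P_t(v)$ earns strictly more than any lower price and any price above $v$. Hence $p'\in[P_t(v),v]$. The only point of $\Phi_t$ in this interval is $P_t(v)$, so $p'\to P_t(v)$ as $\varepsilon\to0$, again by (F2).
\end{proof}

\section{The Main Result and the Proof}\label{sec:main}

The characterization uses one auxiliary curve for each $b>0$. For a bounded measurable $N:(0,b]\to[0,\infty)$, define
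\[
(T_bN)(x)=\inf_{h>b}\ \frac{h\,F([x,h))+\int_x^bN}{h-x},\qquad 0<x\leq b .
\]

\begin{lemma}\label{lem:curve}
The iterates $Q,T_bQ,T_b^2Q,\dots$ decrease on $(0,b]$ to a nonincreasing, left-continuous function $N_b$ with $T_bN_b=N_b$. Every $N$ with $N\leq T_bN$ satisfies $N\leq N_b$. If $R(h)\leq R(b)$ for all $h>b$, then $N_b=Q$ on $(0,b]$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:curve}.
\end{proof}

The number $N_b(x)$ bounds the mass of consumers who can be made to pay at least $x$ when no price exceeds $b$. Put $G_b(x)=xN_b(x)+\int_x^bN_b$ for $0<x\leq b$, and $G_b(0)=\int_0^bN_b$. Define
\[
\ulow(b)=\wbar-G_b(0),\qquad \pihigh(b)=G_b\big((b-c)^+\big).
\]

\begin{theorem}\label{thm:main}
Let $F$ have a finite mean and a unique monopoly price, and let $c\geq0$.
\begin{enumerate}
\item[(i)] A pair $(\pi,u)$ with $\pi>\pi^*$ is the outcome of a strategy-proof segmentation \textbf{if and only if}
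\begin{equation}\label{eq:main}
\pi\leq\pihigh(b)\quad\text{and}\quad\ulow(b)\leq u\leq\wbar-\pi\qquad\text{for some }b>0.
\end{equation}
\item[(ii)] Every pair $(\pi^*,u)$ with $u^*\leq u\leq\wbar-\pi^*$ is the outcome of a strategy-proof segmentation. Under minimum pricing, no other pair with $\pi=\pi^*$ is.
\item[(iii)] If $c=0$, the pairs in (ii) are the only strategy-proof outcomes under any tie-breaking, and no segment's price exceeds $v^*$.
\item[(iv)] The outcomes in (i) and (ii) can all be attained with minimum pricing. If $F$ has $K<\infty$ valuations, this requires at most $K$ segments.
\end{enumerate}
\end{theorem}

We work out one continuous distribution before turning to the proof.

\begin{example}\label{ex:uniform}
Let $F$ be uniform on $(0,1]$ and $0<c\leq1$. Then $v^*=\wbar=\frac12$, $\pi^*=\frac14$ and $u^*=\frac18$. For $b\geq\frac12$ we have $N_b=Q$. Hence, for $b\in[\frac{1+c}2,1]$,
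\[
\ulow(b)=\frac{(1-b)^2}2,\qquad \pihigh(b)=\hat\pi-\Big(b-\frac{1+c}2\Big)^2,\qquad\text{where }\hat\pi=\frac12-\frac{(1-c)^2}4 .
\]
Because $N_b\leq Q$, any other $b$ gives a weakly higher floor and a weakly lower ceiling than the nearer endpoint of this range. A pair with $\pi>\frac14$ is therefore attainable exactly when $\pi\leq\hat\pi$ and
\[
\frac12\left[\Big(\frac{1-c}2-\sqrt{\hat\pi-\pi}\Big)^+\right]^2\leq u\leq\frac12-\pi .
\]
Figure~\ref{fig:uniform} shows this region. At $c=0.01$, the largest profit is $1.0199\,\pi^*$, and consumer surplus can be as low as $0.721\,u^*$. Once $c>1-1/\sqrt2$, consumers can be left with nothing.
\end{example}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=26cm,y=17cm]
\fill[blue!20] plot[domain=0:0.2179,samples=40,variable=\t] ({0.5*(0.45-\t)*(0.45-\t)},{0.2975-\t*\t}) -- (0.25,0.25) -- (0.2025,0.2975) -- cycle;
\draw[->] (0,0.21)--(0.28,0.21) node[right]{$u$};
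\draw[->] (0,0.21)--(0,0.53) node[above]{$\pi$};
\draw (0,0.5)--(0.25,0.25);
\draw[dotted] (0,0.25)--(0.125,0.25);
\draw[red,very thick] (0.125,0.25)--(0.25,0.25);
\node[left] at (0,0.25) {$\pi^*$};
\node[left] at (0,0.5) {$\wbar$};
\node[below] at (0.125,0.25) {$u^*$};
\node[below] at (0.25,0.25) {$\wbar-\pi^*$};
\node at (0.14,0.274) {$c=0.1$};
\end{tikzpicture}
\caption{Outcomes under minimum pricing for uniform valuations. The red line is the outcome set for $c=0$. A cost of $0.1$ adds the shaded region above $\pi^*$.}\label{fig:uniform}
\end{figure}

\subsection*{Proof for Necessity}

Strategy-proofness first forces all segments to have an optimal price in a common window.

\begin{lemma}\label{lem:window}
In a strategy-proof segmentation, $\Phi_t$ meets $[p_s-c,p_s]$ whenever $p_s>p_t$. Moreover, $b=\sup_sp_s$ is finite, and $P_t(b)\geq b-c$ for every $t$.
\end{lemma}

\begin{proof}
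Let $p_s>p_t$ and $\delta>0$. By (F1) and \eqref{eq:entry}, some $v\in[p_s,p_s+\delta)$ has $P_t(v)\geq p_s-c$. So the compact set $\Phi_t$ meets $[p_s-c,p_s+\delta)$ for every $\delta$, which proves the first claim. Fixing $t$, we get $b\leq\max\Phi_t+c<\infty$. We also get $P_t(b)\geq p_s-c$ for every $s$, the case $p_s\leq p_t$ being trivial. Now take the supremum over $s$.
\end{proof}

A window in turn limits how much surplus can be taken from consumers.

\begin{lemma}\label{lem:bound}
If all prices of a segmentation lie in $[a,b]$, where $0\leq a\leq b$, then $u\geq\ulow(b)$ and $\pi\leq G_b(a)$.
\end{lemma}

\begin{proof}
Assign to a consumer with valuation $v$ in segment $s$ the number $e=\min\{v,p_s\}$. Let $N(x)$ be the mass of consumers with $e\geq x$. A consumer's surplus is $v-e$, and every buyer pays $e\geq a$. Therefore
\[
u=\wbar-\int_0^bN,\qquad \pi\leq aN(a)+\int_a^bN .
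\]
It remains to show $N\leq N_b$. Fix $0<x\leq b<h$. In a segment with $p_s\geq x$, optimality gives $p_sQ_{\mu_s}(p_s)\geq hQ_{\mu_s}(h)$, so
\[
\int_{\{e\geq x\}}(h-e)\,d\mu_s\leq h\,\mu_s([x,p_s))+(h-p_s)Q_{\mu_s}(p_s)\leq h\,\mu_s([x,h)).
\]
In a segment with $p_s<x$, the integral on the left is zero. Integrating over segments gives
\[
(h-x)N(x)-\int_x^bN\leq h\,F([x,h)).
\]
Thus $N\leq T_bN$, and Lemma~\ref{lem:curve} applies.
\end{proof}

Take a strategy-proof segmentation and let $b=\sup_s p_s$. Raise each price $p_t$ to the optimal price $P_t(b)\in[(b-c)^+,b]$.\footnote{This selection is measurable. For $x\le b$, we have $P_t(b)\geq x$ exactly when the maximum of $R_{\mu_t}$ on $[x,b]$ is its global maximum. By left-continuity, each maximum is a supremum over a fixed countable set.} Profit is unchanged, and consumer surplus does not rise. The necessity claims now follow.
\begin{itemize}
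\item \textbf{Any cost.} By Lemma~\ref{lem:bound}, every strategy-proof outcome satisfies \eqref{eq:main}. This includes outcomes with $\pi=\pi^*$.
\item \textbf{Minimum pricing.} If $\pi=\pi^*$, then $v^*$ is optimal in almost every segment. Under minimum pricing, almost every price is then at most $v^*$, so $u\geq u^*$.
\item \textbf{Free switching.} If $c=0$, then $b$ is optimal in every segment, so $R(b)=\pi\geq\pi^*$. Hence $b=v^*$, $\pi=\pi^*$ and $u\geq u^*$.
\end{itemize}

\subsection*{Proof for Sufficiency}

We verify incentives with the following extension of the indifference condition of \citet{kuang2026}.

\begin{lemma}\label{lem:ladder}
Consider a segmentation with minimum pricing whose segments are linearly ordered, with nondecreasing prices. Suppose each segment $t$ has an optimal price $a_t\geq\sup_sp_s-c$, called its \textbf{anchor}, such that in each later segment almost every valuation in $(p_t,a_t)$ belongs to $\Phi_t$. Then the segmentation is strategy-proof.
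\end{lemma}

\begin{proof}
We check \eqref{eq:entry} for $v\geq p_t$. If $s$ precedes $t$, then $P_t(v)\geq p_t\geq p_s$. If $s$ follows $t$ and $v\geq a_t$, then $P_t(v)\geq a_t\geq p_s-c$. If $s$ follows $t$ and $v<a_t$, then $P_t(v)=v$ almost surely.
\end{proof}

Our segments will be indexed by an interval with Lebesgue measure, and each will have maximal revenue one. The length of the interval is then the total profit. We delete null sets of indices when convenient.

The main tool is the next lemma. Think of segment $r$ as already holding a mass $1/y(r)$ of consumers with valuations at least $y(r)$. The lemma adds a measure $\nu$ of lower valuations without raising any segment's maximal revenue. We set $1/\infty=0$.

\begin{lemma}[Packing]\label{lem:pack}
Let $L>0$, $z\in(0,\infty]$ and $J=(0,z]\setminus\{\infty\}$. Let $y:(0,L)\to[z,\infty]$ be nondecreasing, and let $\nu$ be a finite measure on $J$ with
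\begin{equation}\label{eq:room}
Q_\nu(x)+\int_0^L\frac{dr}{y(r)}\leq\frac Lx\qquad\text{for all }x\in J.
\end{equation}
Then there are closed sets $A_r\subseteq J$, bounded away from zero and shrinking as $r$ increases, and measures $\nu_r$ carried by $A_r$, such that $\int_0^L\nu_r\,dr=\nu$ and, for $x\in J$,
\begin{equation}\label{eq:pack}
Q_{\nu_r}(x)+\frac1{y(r)}=\frac1{\ell_r(x)},\qquad\text{where }\ell_r(x)=\min\big((A_r\cap[x,\infty))\cup\{y(r)\}\big).
\end{equation}
If $z=\infty$, then also $\int_0^rQ_{\nu_s}(x)\,ds=\inf_{h\geq x}\{\nu([x,h))+r/h\}$ for $0\leq r\leq L$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

\paragraph{Step 1: Markets priced inside the window.} A \emph{base with profit $\pi$} is a measurable family of markets $\beta_r$ and prices $y(r)$, for $0<r<\pi$, with the following properties, where $z=\inf y$.
\begin{itemize}
\item[(B1)] The function $y$ is nondecreasing, and $\sup y\leq z+c$.
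\item[(B2)] The market $\beta_r$ is carried by $[y(r),\infty)$, has mass $1/y(r)$, and has $R_{\beta_r}\leq1$.
\item[(B3)] The remainder $\nu=F-\int_0^\pi\beta_r\,dr$ is a nonnegative measure carried by $(0,z]$.
\end{itemize}
The \emph{surplus} of the base is $u_0=\int_0^\pi\int(v-y(r))\,d\beta_r\,dr$. The simplest example is the \emph{uniform base}, with $\pi=\pi^*$, $y\equiv v^*$ and $\beta_r=F|_{[v^*,\infty)}/\pi^*$. Its surplus is $u^*$.

\begin{lemma}\label{lem:base}
If $\pi^*\leq\pi\leq\pihigh(b)$, there is a base with profit $\pi$, prices in $[(b-c)^+,b]$, and surplus $\ulow(b)$.
\end{lemma}

\begin{proof}
Let $M(r)=\inf_{h>b}\{F((b,h))+r/h\}$. Apply Lemma~\ref{lem:pack} to $F|_{(b,\infty)}$ with $z=\infty$ and $L=\pi^*$. Call the resulting measures $\eta_r$, and put $\eta_r=0$ for $r\geq\pi^*$. Almost every $\eta_r$ is carried by $(b,\infty)$ and has $R_{\eta_r}\leq1$, so $|\eta_r|\leq1/b$. We claim that
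\begin{equation}\label{eq:M}
\int_0^r|\eta_s|\,ds=M(r)\qquad\text{for all }r\geq0.
\end{equation}
For $r\leq\pi^*$, this is the last statement of Lemma~\ref{lem:pack} at $x=b$. For larger $r$ both sides equal $F((b,\infty))$, since $M$ is nondecreasing and never exceeds that number.

Next, the equation $T_bN_b=N_b$ can be written as
\[
\inf_{h>b}\ \frac h{h-x}\Big[F([x,h))+\frac{G_b(x)}h-N_b(x)\Big]=0 .
\]
The bracket is thus nonnegative. Since $h/(h-x)\geq1$, its infimum is zero. That is,
\begin{equation}\label{eq:balance}
N_b(x)=F([x,b])+M(G_b(x))\qquad\text{for }0<x\leq b.
\end{equation}

Let $\gamma$ be the measure on $(0,b]$ with $\gamma([x,b])=N_b(x)$. Then $G_b(x)=\int_{[x,b]}p\,d\gamma(p)$. Put $Z=G_b(0)\geq\pi$, and for $0<r<Z$ let $\chi(r)=\max\{x\in(0,b]:G_b(x)\geq r\}$. The function $\chi$ is nonincreasing, and $\chi(r)\geq x$ exactly when $r\leq G_b(x)$. It therefore maps Lebesgue measure to $p\,d\gamma(p)$, and $\int_0^{G_b(x)}dr/\chi(r)=N_b(x)$. Define
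\[
\theta_r=\eta_r+\Big(\frac1{\chi(r)}-|\eta_r|\Big)\delta_{\chi(r)},\qquad 0<r<Z .
\]
The coefficient is nonnegative, and $\theta_r$ satisfies (B2) with price $\chi(r)$. By \eqref{eq:M} and \eqref{eq:balance}, the added atoms put total mass $N_b(x)-M(G_b(x))=F([x,b])$ on $[x,b]$. Since $Z\geq\pi^*$, the measures $\eta_r$ account for all of $F|_{(b,\infty)}$. Hence $\int_0^Z\theta_r\,dr=F$. At the prices $\chi(r)$, everyone buys and profit is $Z$, so consumer surplus is $\wbar-Z=\ulow(b)$.

Finally, let $\beta_r=\theta_{\pi-r}$ and $y(r)=\chi(\pi-r)$. Because $\pi\leq G_b((b-c)^+)$, these prices lie in $[(b-c)^+,b]$, which gives (B1). For $r>\pi$, the market $\theta_r$ is a point mass at $\chi(r)\leq z$. This gives (B3). It also shows that the omitted markets contribute no consumer surplus, so $u_0=\ulow(b)$.
\end{proof}

From now on, fix either a base with $\pi>\pi^*$ or the uniform base. It suffices to attain $(\pi,u)$ for every $u\in[u_0,\wbar-\pi]$. If $z=0$, then $\nu=0$ and $u_0=\wbar-\pi$, and the base itself is strategy-proof by Lemma~\ref{lem:ladder} with anchors $y(r)$. So assume $z>0$.

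\paragraph{Step 2: Serving everyone.} For $x\leq z$, we have $Q_\nu(x)+\int_0^\pi dr/y(r)=Q(x)\leq\pi/x$. Lemma~\ref{lem:pack} thus applies to the remainder $\nu$ with $L=\pi$. Let $\mu_r=\beta_r+\nu_r$.

By \eqref{eq:pack}, a price $x\leq z$ earns $x/\ell_r(x)\leq1$ in $\mu_r$, with equality exactly when $x\in A_r\cup\{y(r)\}$. A price above $z$ earns the same as in $\beta_r$. So $\mu_r$ has maximal revenue one, and
\begin{equation}\label{eq:opt}
\Phi(\mu_r)\cap(0,y(r)]=A_r\cup\{y(r)\}.
\end{equation}
The lowest optimal price $p_r=\min(A_r\cup\{y(r)\})$ is nondecreasing in $r$, and all consumers in $\mu_r$ buy at that price.

\paragraph{Step 3: Withdrawing discounts.} Fix $\tau\in[0,\pi)$. We want to charge $y(r)$ in the segments $r>\tau$. Simply raising their prices may fail, because an excluded consumer could enter another of these segments and bring back a lower optimal price. We therefore redistribute $\nu'=\int_\tau^\pi\nu_r\,dr$ so that all lower prices become strictly suboptimal.

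For $x\leq z$, the slack $1/x-1/\ell_r(x)$ is nondecreasing in $r$, and its integral over $(0,\pi)$ is $(\pi-R(x))/x$. Its integral over $(\tau,\pi)$ is at least a proportional share of this:
\begin{equation}\label{eq:slack}
\frac{\pi-\tau}x-Q_{\nu'}(x)-\int_\tau^\pi\frac{dr}{y(r)}\ \geq\ \frac{\pi-\tau}\pi\cdot\frac{\pi-R(x)}x .
\end{equation}
We claim that $\nu'=\int_\tau^\pi\nu'_r\,dr$ for some measures $\nu'_r$ with
\begin{equation}\label{eq:strict}
Q_{\nu'_r}(y(r))=0\qquad\text{and}\qquad Q_{\nu'_r}(x)<\frac1x-\frac1{y(r)}\quad\text{for }x<y(r).
\end{equation}
For the uniform base, take $\nu'_r=\nu'/(\pi-\tau)$ and use \eqref{eq:slack} with $R(x)<\pi^*$ for $x<v^*$. If $\pi>\pi^*$, the right side of \eqref{eq:slack} is at least $\delta=(\pi-\tau)(\pi-\pi^*)/(\pi z)>0$. Since $Q_{\nu'}\leq1$, the measure $(1+\delta)\nu'$ satisfies \eqref{eq:room} on the index interval $(\tau,\pi)$. Pack it by Lemma~\ref{lem:pack} and divide each piece by $1+\delta$. Then \eqref{eq:strict} follows from \eqref{eq:pack} and $\ell_r(x)\geq x$.

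Let $\mathcal P^\tau$ consist of $(\mu_r,p_r)$ for $r\leq\tau$ and $(\beta_r+\nu'_r,\,y(r))$ for $r>\tau$. Let $\mathcal P^\pi$ be the segmentation of Step 2. By \eqref{eq:opt} and \eqref{eq:strict}, each $\mathcal P^\tau$ uses minimum pricing, has nondecreasing prices, and earns $\pi$.

Apply Lemma~\ref{lem:ladder} with anchors $y(t)$, which are high enough by (B1). For $t>\tau$, the anchor is the price and there is nothing to check. Let $t\leq\tau$ and $s>t$. A consumer in segment $s$ with valuation below $y(t)$ does not come from $\beta_s$. Her valuation lies in $A_s$ if $s\leq\tau$. It lies in $A_\tau$ if $s>\tau$, since $A_\tau$ carries $\nu'$. Both sets are contained in $A_t\subseteq\Phi_t$. Thus $\mathcal P^\tau$ is strategy-proof.

Its consumer surplus is
\[
\int_0^\tau\!\!\int(v-p_r)\,d\mu_r\,dr+\int_\tau^\pi\!\!\int(v-y(r))\,d\beta_r\,dr .
\]
This is continuous in $\tau$. It equals $u_0$ at $\tau=0$ and $\wbar-\pi$ at $\tau=\pi$. Hence all outcomes in (i) and (ii) are attained with minimum pricing.

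\paragraph{Step 4: Finitely many valuations.} Let $F$ have support $v_1<\dots<v_K$. All optimal prices in $\mathcal P^\tau$ are then valuations, and so is $z$, say $z=v_k$. Now write $p_t$ and $\Phi_t$ for the price and the optimal prices of segment $t$ in $\mathcal P^\tau$, and let $a_t=\min(\Phi_t\cap[z,\infty))$. We have $a_t=z$ if $t\leq\tau$ and $z\in A_t$, and $a_t=y(t)$ otherwise. So $a_t$ is nondecreasing.

Since $a_t=p_t$ whenever $p_t\geq z$, the pair $(\min\{p_t,z\},a_t)$ determines $(p_t,a_t)$. Its first coordinate moves upward in $\{v_1,\dots,v_k\}$, and its second moves upward in $\{v_k,\dots,v_K\}$. It therefore changes at most $K-1$ times.

Merge the segments on each interval where this pair is constant. By (F3), a merged market has lowest optimal price $p_t$ and has $a_t\geq z$ as an optimal price. Because $a_t\leq y(t)$, Step 3 shows that a valuation in $(p_t,a_t)$ present in a later market is optimal in every part of the merged market, and hence in the whole. Lemma~\ref{lem:ladder} applies with anchors $a_t$. No consumer's price has changed, and there are at most $K$ segments. Theorem~\ref{thm:main} is proved.

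\section{Discussions}\label{sec:disc}

\subsection{Small Switching Costs}

The asymmetry in Example~\ref{ex:uniform} holds whenever revenue has a smooth nondegenerate peak.

\begin{proposition}\label{prop:sqrt}
Suppose $Q$ is twice continuously differentiable near $v^*$ and $\kappa=-R''(v^*)>0$. Let $q^*=Q(v^*)$. As $c\downarrow0$, the strategy-proof outcomes satisfy
\[
\sup\pi=\pi^*+(1+o(1))\,q^*c,\qquad \inf u=u^*-(1+o(1))\,q^*\sqrt{2q^*c/\kappa},
\]
whether or not minimum pricing is required.
\end{proposition}

\begin{proof}
Every outcome satisfies \eqref{eq:main} for some $b$. With $a=(b-c)^+$, the bound $N_b\leq Q$ gives
\[
\pi^*\leq\pi\leq R(a)+cQ(a),\qquad u\geq\int_b^\infty Q .
\]
In particular $R(a)\geq\pi^*-c$, so $a\to v^*$ uniformly over outcomes. It follows that $\pi\leq\pi^*+(1+o(1))q^*c$ and $\frac\kappa2(a-v^*)^2\leq(1+o(1))q^*c$. The latter gives the lower bound on $u$.

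Conversely, if $b\geq v^*$ is close to $v^*$, then $R(h)\leq R(b)$ for all $h>b$, so $N_b=Q$. Then $\ulow(b)=\int_b^\infty Q$ and $\pihigh(b)\geq R(b-c)+cQ(b)$. Since $\pihigh(b)+\ulow(b)\leq\wbar$, the pair $(\pihigh(b),\ulow(b))$ is attained with minimum pricing whenever $\pihigh(b)>\pi^*$. Take $b=v^*+c$ for the first formula. For the second, take $b=v^*+c+(1-\varepsilon)\sqrt{2q^*c/\kappa}$ with $\varepsilon\in(0,1)$ fixed and arbitrarily small.
\end{proof}

The mechanism resembles that of \citet{akerlof1985} and \citet{mankiw1985}. Moving the price away from $v^*$ costs the producer only a second-order amount, so a little discrimination inside the window can compensate for a large shift of the window. Consumers bear that shift at first order.

\subsection{Other Tie-breaking Rules}

When $c>0$ and minimum pricing is not imposed, Theorem~\ref{thm:main} leaves open only the pairs with $\pi=\pi^*$ and $u<u^*$. We do not determine these exactly. Condition~\eqref{eq:main} is necessary for them, and the following condition is sufficient.

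\begin{proposition}\label{prop:ties}
Every pair $(\pi^*,u)$ with $\ulow(v^*+c)\leq u\leq u^*$ is the outcome of a strategy-proof segmentation.
\end{proposition}

\begin{proof}
Let $b=v^*+c$. Lemma~\ref{lem:bound}, applied to the unsegmented market, gives $\pi^*\leq G_b(v^*)=\pihigh(b)$. Take the base with profit $\pi^*$ from Lemma~\ref{lem:base}, and form the markets $\mu_r$ as in Step 2. Their revenues at $v^*$ are at most one and integrate to $\pi^*$, so almost all equal one.

Replace the part of each $\mu_r$ below $v^*$ by $F|_{(0,v^*)}/\pi^*$. A price $x<v^*$ now earns $R(x)/\pi^*<1$, so $v^*$ is the lowest optimal price everywhere. Any choice of optimal prices not exceeding $v^*+c$ then satisfies \eqref{eq:entry}. Charge $v^*$ for $r\leq\tau$ and $y(r)$ for $r>\tau$. As $\tau$ varies, consumer surplus moves continuously from $\ulow(b)$ to $u^*$.
\end{proof}

If valuations are bounded by $c$, Theorem~\ref{thm:main} and Proposition~\ref{prop:ties} together give the whole triangle of \citet{bbm2015}. In general, however, \eqref{eq:main} is not sufficient at $\pi=\pi^*$, and the outcome set need not be closed.

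\begin{example}
Let the valuations $1,3,5,6$ have masses $0.70,\,0.11,\,0.04,\,0.15$, and let $c=1$. Then $v^*=\pi^*=1$, $\ulow(6)=0$ and $\pihigh(6)=1.1$. So $(\pi,0)$ is attainable for every $\pi\in(1,1.1]$.

Suppose $(1,0)$ were attainable. After deleting a null set, every segment is carried by the four valuations, has $1$ as an optimal price, and leaves no consumer surplus. Since $R(3)<1$, the price $3$ is suboptimal in some segment $t$, where $P_t(3)=1$. By \eqref{eq:entry}, no other segment contains valuation $3$. If another segment existed, the price $3$ would be suboptimal there, and the same argument would exclude valuation $3$ from $t$ as well. So the market is unsegmented, which contradicts $u=0$.
\end{example}

\subsection{Deviations by Small Groups}\label{sec:groups}

Consider a finite segmentation, possibly with spare empty segments. A \emph{relocation} moves parts of the markets to other segments, after which every nonempty segment is repriced optimally. The movers may have different valuations, origins and destinations. The segmentation admits \emph{small-group deviations with margin} $\eta\geq0$ if there are relocations of arbitrarily small positive mass in which almost every mover's surplus rises by more than $c+\eta$. The formal definition of \citet{kuang2026} rules out such deviations with margin zero.

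\begin{proposition}\label{prop:groups}
For a finite segmentation, the following hold however ties are broken after a relocation.
\begin{enumerate}
\item[(i)] If it is not strategy-proof, it admits small-group deviations with some positive margin.
\item[(ii)] If it is strategy-proof and uses minimum pricing, it admits none with a positive margin.
\item[(iii)] If $F$ has finite support and it admits small-group deviations with margin zero, it admits them with a positive margin.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:groups}.
\end{proof}

With $K$ valuations and at least $K$ available segments, Theorem~\ref{thm:main} therefore holds under their definition. Part (i) of the proposition transfers our necessary conditions, and parts (ii) and (iii) transfer our constructions. For atomless distributions, the margin matters.

\begin{proposition}\label{prop:collapse}
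Let $c=0$. Suppose $F$ is atomless and $Q$ is differentiable at $v^*$. A finite segmentation that admits no small-group deviations with margin zero charges $v^*$ in every segment.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:groups}(i), the segmentation is strategy-proof. The proof for necessity shows that $v^*$ is optimal in every segment and is the highest price, say $p_s=v^*$. Suppose $p_t<v^*$. As $x\uparrow v^*$,
\[
0\leq R_{\mu_s}(v^*)-R_{\mu_s}(x)\leq R(v^*)-R(x)=o(v^*-x).
\]
So the restriction $\xi_0$ of $\mu_s$ to $(p_t,v^*)$ is nonzero, since otherwise the middle difference would be $(v^*-x)Q_{\mu_s}(v^*)$. By \eqref{eq:entry}, the closed set $\Phi_t$ carries $\xi_0$. By (F1), it contains $q=\max\Phi(\xi_0)$.

Let $\xi$ be the restriction of $\xi_0$ to $(q,v^*)$. There is no atom at $q$, so $q$ is the unique optimal price of $\xi$. It is then the unique optimal price of $\mu_t+\varepsilon\xi$. Moving $\varepsilon\xi$ from $s$ to $t$ raises each mover's surplus from zero to $v-q>0$, a contradiction.
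\end{proof}

The deviation in this proof needs consumers with a continuum of valuations to move together, and none of them would gain by moving alone. This is why Definition~\ref{def:sp} gives a deviator one valuation.

\subsection{A Bounded Number of Segments}

With free switching, a moderate number of segments reaches almost the whole range in Theorem~\ref{thm:main}. The bound depends on $F$ only through $v^*$, so it also applies when there are fewer segments than valuations.

\begin{theorem}\label{thm:finite}
Let $c=0$ and $n\geq2$.
\begin{enumerate}
\item[(i)] Let $F$ have a finite mean and a unique monopoly price. Every pair $(\pi^*,u)$ with
\[
u^*\leq u\leq\wbar-\pi^*-\frac{v^*}{2(n-1)}
\]
is the outcome of a strategy-proof segmentation with minimum pricing and at most $n$ segments.
\item[(ii)] If $F$ is uniform on $(0,1]$, every strategy-proof segmentation with at most $n$ segments has $u\leq\wbar-\pi^*-(1-o(1))\,v^*/(2n)$ as $n\to\infty$.
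\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

By Proposition~\ref{prop:groups}(ii), the segmentations in part (i) also withstand small-group deviations with any positive margin.

\section{Concluding Remarks}

The two assumptions in the theorem of \citet{kuang2026} play different roles. Finiteness of the set of valuations can be dropped, provided that a deviator has one valuation and enough segments are available. Entry is deterred by the producer's indifference among prices, and this indifference can be arranged for continuous distributions too. Free switching cannot be dropped. Under smooth demand with a nondegenerate revenue peak, a small cost lets consumers lose much more than the producer can gain.

Two questions remain. For $c>0$ and unrestricted tie-breaking, we only bound the lowest consumer surplus compatible with profit exactly $\pi^*$. For $c>0$ and infinitely many valuations, we have not determined how many segments are needed to approximate a given outcome.

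\appendix

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

The operator $T_b$ preserves order. Letting $h\to\infty$ shows that $T_bN\leq Q$ for every $N$. Hence the iterates of $Q$ decrease to a limit $N_b\geq0$. Dominated convergence and an exchange of two infima give $T_bN_b=N_b$. If $N\leq T_bN$, then $N\leq Q$, and by induction $N\leq T_b^kQ$ for all $k$. So $N\leq N_b$.

Suppose $N$ is nonincreasing and $T_bN\leq N$. For $x<x'\leq b<h$,
\[
h\,F([x,h))+\int_x^bN\geq(h-x')(T_bN)(x')+(x'-x)N(x')\geq(h-x)(T_bN)(x').
\]
Thus $T_bN$ is nonincreasing. By induction all the iterates are nonincreasing, and so is $N_b$. The function $N_b=T_bN_b$ is an infimum of upper semicontinuous functions, so it is upper semicontinuous. Being nonincreasing, it is left-continuous.

Finally, $(T_bQ)(x)\geq Q(x)$ is equivalent to $xQ(x)+\int_x^bQ\geq R(h)$ for all $h>b$. The left side is at least $R(b)$, which proves the last claim.

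\section{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

Let $B(r)=\int_0^rds/y(s)$ and $g_r(x)=Q_\nu(x)-r/x$. For $0<r<L$, define
\[
A_r=\big\{x\in J:\ g_r(x)\geq-B(r),\ \text{ and }g_r(x)\geq g_r(h)\text{ for all }h\in J\text{ with }h>x\big\}.
\]
This set is bounded away from zero because $g_r(x)\to-\infty$ as $x\to0$. It is closed because $g_r$ is upper semicontinuous. For $x<h$ in $J$, both $g_r(x)+B(r)$ and $g_r(x)-g_r(h)$ are nonincreasing in $r$; the first uses $x\leq z\leq y$. So the sets $A_r$ shrink. It follows that $\ell_r(x)$ is nondecreasing, and hence measurable, in $r$.

Consider the function $x\mapsto1/\ell_r(x)-1/y(r)$ on $J$, extended by zero above $z$. It is nonnegative, bounded, nonincreasing and left-continuous. It vanishes at infinity and is locally constant outside $A_r$. It is therefore the demand of a finite measure $\nu_r$ carried by $A_r$, and \eqref{eq:pack} holds.

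To show that these measures add up to $\nu$, we use an envelope argument in the manner of \citet{milgrom2002}. Fix $x\in J$ and let
\[
\psi(r)=\max\Big\{-B(r),\ \sup_{h\in J,\,h\geq x}g_r(h)\Big\},\qquad0\leq r\leq L .
\]
This function is Lipschitz with constant $1/x$. We have $\psi(0)=Q_\nu(x)$, and $\psi(L)=-B(L)$ by \eqref{eq:room}. For almost every $r$, $\psi$ is differentiable at $r$ and $B'(r)=1/y(r)$. Fix such an $r$.

Suppose first that $g_r(h)<-B(r)$ for all $h\geq x$ in $J$. Then $\ell_r(x)=y(r)$. The function $-B$ touches $\psi$ from below at $r$, so $\psi'(r)=-1/\ell_r(x)$.

Suppose instead that $g_r(h)\geq-B(r)$ for some $h\geq x$ in $J$. Then $g_r$ attains its supremum on $J\cap[x,\infty)$. For finite $z$ this follows from upper semicontinuity. For $z=\infty$ we also use that $g_r(h)\to0=-B(r)$ as $h\to\infty$. A maximizer $h^*$ belongs to $A_r$. Hence $\ell=\ell_r(x)$ belongs to $A_r$ and is at most $h^*$, so $g_r(\ell)\geq g_r(h^*)=\psi(r)$. The affine function $s\mapsto g_s(\ell)$ thus touches $\psi$ from below at $r$, and again $\psi'(r)=-1/\ell_r(x)$.

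Integrating, we obtain
\[
\int_0^rQ_{\nu_s}(x)\,ds=Q_\nu(x)-\psi(r)-B(r).
\]
At $r=L$ the right side is $Q_\nu(x)$, so $\int_0^L\nu_r\,dr=\nu$. If $z=\infty$, then $B=0$ and $\psi(r)=\sup_{h\geq x}g_r(h)$, which gives the last statement.

\section{Proof of Proposition~\ref{prop:groups}}\label{app:groups}

\paragraph{Part (i).} Suppose \eqref{eq:entry} fails for $s\neq t$. At each valuation where it fails, $P_t(v)<v$, so $P_t(v)$ is the left endpoint of a component of the complement of $\Phi_t$. There are countably many such points. Hence there are $q\in\Phi_t$, $\eta>0$ and a compact set $C$ with $\mu_s(C)>0$ such that
\[
P_t(v)=q\quad\text{and}\quad\min\{v,p_s\}>q+c+2\eta\qquad\text{for all }v\in C.
\]
Move $\varepsilon\mu_s|_C$ to segment $t$. The price $q$ then earns strictly more than any price above $\max C$. The compact interval $[q+\eta,\max C]$ is disjoint from $\Phi_t$, so by (F2) it contains no optimal price when $\varepsilon$ is small. The new price is therefore below $q+\eta$, and every mover gains more than $c+\eta$.

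\paragraph{Part (ii).} We adapt the proof of Lemma 3 in \citet{kuang2026}. Suppose there are deviations with margin $\eta>0$. No positive mass enters an empty segment, since by (F1) a positive mass of those entrants would have surplus below $\eta$.

A relocation changes each revenue function by at most the total valuation of the movers. This total tends to zero with their mass, because $F$ has a finite mean. By (F2) and minimum pricing, we can choose a relocation whose new prices satisfy $p'_t>p_t-\eta$ for all $t$. Almost every mover from $s$ to $t$ has
\[
p_t<p'_t+\eta<\min\{v,p_s\}-c .
\]
In particular, movers go to segments with strictly lower original prices.

Among the segments that receive a positive mass, let $t$ have the lowest original price. No positive mass leaves $t$. By \eqref{eq:entry}, almost every entrant has $P_t(v)>p'_t+\eta$. So $q=\min(\Phi_t\cap[p'_t+\eta,\infty))$ exists, and almost every entrant has $v\geq q$. If $m>0$ is the entering mass, the price $q$ now earns $R_{\mu_t}(q)+mq>R_{\mu_t}(p'_t)+mp'_t$. This contradicts the optimality of $p'_t$.

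\paragraph{Part (iii).} All optimal prices are valuations, so the movers' gains lie in a fixed finite set. Those elements of the set that exceed $c$ also exceed $c+\eta$ for some $\eta>0$.

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\paragraph{Part (i).} Let $(\mu_r,p_r)_{0<r<\pi^*}$ be the segmentation of Step 2 for the uniform base. Its consumer surplus is $\wbar-\pi^*$. By \eqref{eq:opt}, the optimal prices of $\mu_r$ up to $v^*$ form the compact set $C_r=A_r\cup\{v^*\}$, and these sets shrink as $r$ increases.

Take any cut points $0=r_0\leq r_1\leq\dots\leq r_n=\pi^*$ and merge the markets on each nonempty interval $(r_{k-1},r_k)$. By (F3), the optimal prices up to $v^*$ in the $k$th block form the set $\bigcap_{r<r_k}C_r$. Its lowest element is $\lim_{r\uparrow r_k}p_r$, which is nondecreasing in $r_k$. The set also contains almost every valuation below $v^*$ in later blocks. By Lemma~\ref{lem:ladder} with anchors $v^*$, the merged segmentation is strategy-proof under minimum pricing. Its profit is $\pi^*$.

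We choose the cut points with a randomly shifted grid. Let $d=v^*/(n-1)$, and let $\omega$ be uniform on $(0,1)$. Put $x_k=(k-1+\omega)d$ for $1\leq k<n$, and $x_n=v^*$. Rounding a price in $(0,v^*]$ up to this grid raises it by at most the distance to the next point of $(\omega+\mathbb Z)d$. That distance has mean $d/2$. So for some $\omega$, rounding the prices $p_r$ raises the average consumer's price by at most $d/2$.

Fix this $\omega$ and let $r_k=\sup\{r:p_r\leq x_k\}$, with $\sup\emptyset=0$. The prices $p_r$ in block $k$ round up to $x_k$, and the merged block's price is at most $x_k$. Consumer surplus is therefore at least $\wbar-\pi^*-d/2$.

For intermediate levels, replace $r_k$ by $\min\{r_k,\tau\}$ for $k<n$, and let $U(\tau)$ be the resulting consumer surplus. Then $U(0)=u^*$ and $U(\pi^*)\geq\wbar-\pi^*-d/2$. When $\tau$ rises to $\tau'$, consumers with index below $\tau$ face a weakly higher price, and those with index above $\tau'$ face the same price. Hence
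\[
U(\tau')-U(\tau)\leq\int_\tau^{\tau'}\!\!\int v\,d\mu_r\,dr .
\]
So $U$ is the sum of a continuous function and a nonincreasing one, and it has no upward jumps. For $u\in(U(0),U(\pi^*)]$, let $\tau_0=\inf\{\tau:U(\tau)\geq u\}$. The absence of an upward jump to the right of $\tau_0$ gives $U(\tau_0)\geq u$, so $\tau_0>0$. The absence of one to the left gives $U(\tau_0)\leq u$. Thus $u$ is attained.

\paragraph{Part (ii).} By the proof for necessity, $\pi=\pi^*$ and the highest price is $v^*=\frac12$. The shortfall $D=\wbar-\pi^*-u$ is then the total valuation of consumers who do not buy. Let $x_1<\dots<x_m=\frac12$ be the distinct prices, where $m\leq n$, and put $x_0=0$.

Fix $1\leq k<m$, and write $x=x_k$ and $x'=x_{k+1}$. Let $\mu$ be the sum of the segments priced at most $x$. By Lemma~\ref{lem:window}, both $x$ and $x'$ are optimal in each of these segments, and hence in $\mu$. Let $\rho=\max R_\mu$. For $h>x$,
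\[
h-x\geq\mu([x,h))\geq\rho\Big(\frac1x-\frac1h\Big),
\]
so $\rho\leq x^2$. All buyers with valuations in $[x,x')$ belong to $\mu$. Their total valuation is
\[
R_\mu(x)-R_\mu(x')+\int_x^{x'}Q_\mu(v)\,dv\leq\int_x^{x'}\frac{x^2}v\,dv .
\]
The nonbuyers in $[x,x')$ thus have total valuation at least
\[
\int_x^{x'}(v-x)\Big(1+\frac xv\Big)dv\geq\frac{(x'-x)^2}2\Big(1+\frac x{x'}\Big).
\]
This bound also holds for $k=0$, since nobody below $x_1$ buys.

If $D>1/n$, there is nothing to prove. Otherwise every gap $x_{k+1}-x_k$ is at most $\sqrt{2/n}$. For large $n$, the gaps with $x_{k+1}\geq n^{-1/4}$ then have $x_k/x_{k+1}\geq1-\sqrt2\,n^{-1/4}$, and their total length is at least $\frac12-n^{-1/4}$. There are at most $n$ of them, so the Cauchy--Schwarz inequality gives
\[
D\geq\frac{(1-n^{-1/4})\big(\frac12-n^{-1/4}\big)^2}n=(1-o(1))\frac{v^*}{2n}.
\]

\end{document}
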